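# Trading Memory for Communication in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed multi-armed bandit (MAB) problems, remote agents observe the rewards and report to a central learner. Memoryless agents are known to need only a few bits per reward, but their total communication still grows linearly with the horizon. Hanna, Yang and Fragouli asked how memory at the agents can be exploited. We answer this question with matching upper and lower bounds. Consider $k$ arms, $n$ rounds, an agent with $s$ bits of memory, and a total uplink budget of $B\gtrsim k\log^2 n$ bits. The minimax regret is
$$\sqrt{kn}\,\max\Big\{1,\Big(\frac{n}{4^{s}B}\Big)^{1/6}\Big\},$$
up to a constant factor if $s=\Omega(\log n)$, and up to a factor $n^{o(1)}$ as soon as $s-\log\log n\to+\infty$. This threshold is sharp. If $s-\log\log n\to-\infty$, the minimax regret is $n^{1+o(1)}\sqrt{k/B}$, as it is with no memory. The upper bound uses a scheme, SlotBan, that replaces memory with time slots. The lower bound relates the information in one message to the maximum overhang of a stack of blocks. As a consequence, we also determine the space complexity of the coin problem up to an additive constant in its polynomial-width regime.

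## I. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly selects one of $k$ arms and earns a reward drawn from the unknown distribution of that arm. Its regret is the expected reward it loses by not always selecting the best arm. For rewards in $[0,1]$ and $n$ rounds, the best possible worst-case regret is $\Theta(\sqrt{kn})$ [2], [3].

In wireless applications, the rewards are observed by simple devices whose transmissions are costly. Hanna, Yang and Fragouli [1] showed that devices with no memory can preserve the regret up to a small constant factor by sending a few bits per reward. The first open problem they list is how to exploit memory. An agent that can store real numbers can average its rewards and report rarely. The tags and sensors that motivate [1], however, are short of storage as well as power. We therefore ask: *what is the smallest achievable regret if the agent stores $s$ bits and transmits $B$ bits in total?*

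We keep the setup of [1], in which the learner selects the arms and has a free downlink, and we give the agent $s$ bits of memory. Let
$$\Psi=\sqrt{kn}\,\max\Big\{1,\Big(\frac{n}{4^{s}B}\Big)^{1/6}\Big\}.\tag{1}$$
Our main result is the following characterization, valid for $k\log^2n\lesssim B\le n$.

| Memory of the agent | Minimax regret |
|---|---|
| $s-\log\log n\to-\infty$ | $n^{o(1)}\sqrt{kn}\,(n/B)^{1/2}$ |
| $s-\log\log n\to+\infty$ | $n^{o(1)}\,\Psi$ |
| $s\ge\varepsilon\log n$ | $\Theta_\varepsilon(\Psi)$ |

Moreover, for every $s$, regret $O(\sqrt{kn})$ is achievable if and only if $4^sB=\Omega(n)$.

Memory thus helps in two ways. First, each stored bit divides the communication needed for order-optimal regret by four. Second, once the memory passes $\log\log n$ bits, the penalty for a shortage of communication falls from a square root to a sixth root. For example, with two arms and a polylogarithmic budget, $0.99\log\log n$ bits of memory force regret $n^{1-o(1)}$, whereas $1.01\log\log n$ bits give $n^{2/3+o(1)}$.

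Our scheme sends single bits at times the learner knows in advance. Our lower bound holds even if silence is free and each of the $B$ transmissions is arbitrarily long.

**Related Work.** We are not aware of earlier regret bounds that are tight jointly in the agent's memory and communication.

*Memoryless agents.* Besides [1], quantized feedback has been studied for UCB policies [4], contextual bandits [5], and best-arm identification [6]. In these works each reward produces a message.

*Agents that aggregate.* Salgia and Zhao [7] study linear bandits whose agents compute local estimates. Closest to our setting, Lau, McMorrow, Jamieson and Scarlett [8] let the agent send one bit per batch of rewards. They show that batches of length $\sqrt n$ often permit near-optimal regret. We quantify the storage that such aggregation requires. For a fixed number of arms and $B=\sqrt n$, order-optimal regret needs $\frac14\log n\pm O(1)$ bits of memory.

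*Learners with little memory.* Another line of work restricts the memory of the learner, which sees the rewards directly [9], [10]. Our learner has unlimited memory but sees only messages.

*The coin problem.* The task here is to detect a bias $\pm\beta$ from $n$ tosses using few memory states. Brody and Verbin [11] and Steinberger [12] treated a constant number of states. Braverman, Garg and Woodruff [13] proved that $\Omega(\log n)$ bits are needed when $\beta\asymp n^{-1/2}$. Braverman, Garg and Zamir [14] located a transition from logarithmically to polynomially many states at $\beta=n^{-1/3}$, and determined the number of bits up to a constant factor.

We borrow three ideas. Recursion without a stack is from [14]. Reducing the width of a program by a random restriction is from [11], [12]; we prove a weighted version, which gives the sharp threshold. The comparison of spread and second moment behind our cube-root bound is from the solution of the maximum overhang problem by Paterson, Peres, Thorup, Winkler and Zwick [15].

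**Paper Organization.** Section II gives the model, and Section III treats a special case. Section IV describes SlotBan, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Model and Notation

**MAB Framework.** There are $k$ arms and $n$ rounds. Arm $i$ produces i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Unbounded rewards are covered in Section V-C. In round $t$, arm $A_t$ is pulled and yields reward $r_t$. With $\Delta_i=\max_j\mu_j-\mu_i$, and $T_i$ the number of pulls of arm $i$, the regret is $R_n=\sum_i\Delta_i\mathbb E[T_i]$.

We use one standard result [2]: for $k$ arms, rewards in $[0,1]$ and a horizon $N\ge k$, the algorithm MOSS has regret at most $49\sqrt{kN}$.

*Notation.* We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a random variable $X$. A *sign* is a random variable with values in $\{-1,1\}$. The letters $c,C,C_0$ denote positive universal constants.

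**System Setup.** The agent has a state $Z_t$ in a set of size $S=2^s$, and $Z_0$ is fixed. Round $t$ has two steps.

1. Using the past messages and its own randomness, the learner selects $A_t$ and sends the agent an update rule.
2. The agent observes $r_t$. It applies the rule to $Z_{t-1}$, $r_t$ and fresh private randomness, and obtains $Z_t$ and a message $m_t$.

A message is a finite binary string, possibly empty. The case $S=1$ is the memoryless setting of [1], except that an agent may stay silent. Replacing the agent by a new one amounts to resetting the state. Our scheme needs an agent to stay for only $O(n/B)$ consecutive rounds. Our lower bound lets it stay forever.

**Stochastic Quantization (SQ).** For $y\in[-1,1]$, $\mathrm{SQ}(y)$ denotes a freshly drawn sign with mean $y$.

**Performance Metric.** A scheme has budget $B$ if the expected total length of its messages is at most $B$ on every instance. We write $R^*=R^*(n,k,B,S)$ for the infimum of the worst-case regret over such schemes. Throughout, $2\le k\le B\le n$ and $S\ge1$ are integers.

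## III. A Case Where One Counter is Sufficient

First suppose that there is no memory. Divide time into blocks of $\lceil n/B\rceil$ rounds and play one arm per block. The agent sends $\mathrm{SQ}(2r_t-1)$ once per block, and the learner runs MOSS on these bits. This gives
$$R^*\le 98\,n\sqrt{k/B}=98\sqrt{kn}\,(n/B)^{1/2}.\tag{2}$$

A counter makes each transmitted bit more sensitive to the mean.

**Lemma 1.** *Let $K\ge1$ be an integer, and let $W$ be the sum modulo $8K$ of $K^2$ independent signs with mean $\beta$. Put $h_K(\beta)=\mathbb E\sin\frac{\pi W}{4K}$ and $a_K=h_K'(0)$. Then $h_K(0)=0$, $a_K\ge K/3$, and*
$$\Big|\frac{h_K'(\beta)}{a_K}-1\Big|\le5(a_K\beta)^2\qquad\text{whenever } a_K|\beta|\le\tfrac13 .$$

The proof is in App. A. Suppose that the learner broadcasts a center $\hat\mu$ close to the mean of the arm. The agent can feed the signs $\mathrm{SQ}(r_t-\hat\mu)$ to a counter with $K\asymp S$, and transmit $\mathrm{SQ}(\sin\frac{\pi W}{4K})$. This one bit is about as informative as all $K^2$ rewards.

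Two observations motivate the general scheme.

- If $B\gtrsim n/S^2$, one counter can use every reward up to a constant factor.
- If $B\ll n/S^2$, the counter is exhausted long before the next transmission. Discarding the remaining rewards increases the regret by a factor of order $(n/(BS^2))^{1/2}$. Feeding one counter into another does not directly help, because their numbers of states multiply.

## IV. SlotBan: Aggregating Rewards in Small Memory

### A. Replacing the Stack with Time Slots

SlotBan nests counters but stores only one of them at a time. Each update of an outer counter is spread over several time slots, one for each value that the counter might hold. The agent waits for the slot that matches its value. It then erases the value and runs the inner procedure in the freed memory. When the slot ends, the learner's rule supplies the label of the slot, from which the agent rebuilds the outer counter.

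The numbers of states therefore add instead of multiplying. A level that increases the sensitivity by a factor of order $K$ needs $K^2$ updates of $4K$ slots each. This cubic cost is the source of the exponent $1/6$ in (1).

### B. SlotBan Components

The agent's procedure, which we call the *amplifier*, takes a center $\hat\mu\in[0,1]$, a gain $G\ge1/8$, and an integer $J\ge1$. Let
$$K_0=\min\{\lceil3G\rceil,\lfloor S/16\rfloor\}.$$
If $K_0=\lceil3G\rceil$, set the depth to $d=0$. Otherwise set $d=J$ and
$$K_1=\dots=K_J=\lceil5(3G/K_0)^{1/J}\rceil .$$
Finally, let $\gamma=G/\prod_{j=0}^da_{K_j}$. We show in App. A that $\gamma\le1$.

The learner first locates the best mean, since a large gain is useful only near the center. It then runs a standard bandit algorithm on the amplified bits. Its parameters are
$$C_J=864^{J+1},\qquad G=\min\Big\{\Big(\frac{n}{C_JB}\Big)^{1/2},\Big(\frac{Sn}{C_JB}\Big)^{1/3}\Big\},\qquad N_1=\lceil C\ln n\rceil.$$
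If $G<1$, it uses the scheme behind (2) instead. Below, $H_G(\mu-\hat\mu)$ denotes the mean output of the amplifier with gain $G$ on an arm with mean $\mu$. The learner can compute the function $H_G$.

> **Algorithm 1: Learner operation**
>
> 1. Set $\hat\mu=1/2$ and make all arms active. Let $G_j=2^{j-p}G$, where the integer $p$ is chosen so that $1/8<G_0\le1/4$. Let $w_j=1/(8G_j)$.
> 2. For $j=0,\dots,p-1$:
>    - For each active arm $i$, average $N_1$ outputs of the amplifier with center $\hat\mu$ and gain $G_j$.
>    - Choose $\nu_i\in[\hat\mu-w_j,\hat\mu+w_j]\cap[0,1]$ so that $H_{G_j}(\nu_i-\hat\mu)$ is closest to this average.
>    - Set $\hat\mu=\max_i\nu_i$, and deactivate the arms with $\nu_i<\hat\mu-w_j/4$.
> 3. Run MOSS with horizon $B$ on the active arms. Play each arm that it requests for $\lceil2n/B\rceil$ rounds. During these rounds, obtain one amplifier output $x$ with center $\hat\mu$ and gain $G$. Return $(1+x)/2$ to MOSS.
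> 4. Stop as soon as $n$ rounds have been played.

> **Algorithm 2: Agent operation.** Transmit the sign $\mathrm{Run}(d)$.
>
> $\mathrm{Run}(0)$:
> 1. Set $W=0$. For $K_0^2$ rounds, add $\mathrm{SQ}(\gamma(r_t-\hat\mu))$ to $W$ modulo $8K_0$.
> 2. Return $\mathrm{SQ}(\sin\frac{\pi W}{4K_0})$.
>
> $\mathrm{Run}(j)$, for $j\ge1$:
> 1. Set $W=0$.
> 2. For each sweep $u=1,\dots,K_j^2$, go through the residues $a$ modulo $8K_j$ with $a\equiv u-1\pmod 2$. Give each residue one slot, as long as one execution of $\mathrm{Run}(j-1)$.
>    - If $W=a$, erase $W$, compute $x=\mathrm{Run}(j-1)$, and set $W=a+x \bmod 8K_j$.
>    - Otherwise keep $W$ and ignore the rewards of this slot.
> 3. Return $\mathrm{SQ}(\sin\frac{\pi W}{4K_j})$.

All loop indices in Algorithm 2 are functions of time. They are therefore part of the rule that the learner sends, and the agent does not store them.

## V. Main Results

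The first result describes the amplifier. It is proved in App. A.

**Proposition 1.** *Let $G\ge1/8$ and $S\ge96J\max\{1,G\}^{1/J}$.*

1. *The amplifier uses at most $S$ states and at most $C_J\max\{G^2,G^3/S\}$ rounds.*
2. *On an arm with mean $\mu$, its output has mean $H_G(\mu-\hat\mu)$, for a function $H_G$ that does not depend on the arm or the center. This function satisfies $H_G(0)=0$ and*
$$\tfrac34G\le H_G'(\beta)\le\tfrac54G\qquad\text{for }|\beta|\le\tfrac1{8G}.$$

This yields the regret bound, which is proved in App. B.

**Theorem 1.** *Let $B\ge C_0k\ln^2n$, and let $J\ge1$ be an integer with $S\ge96J(n/B)^{1/J}$. Then SlotBan uses at most $S$ states, always sends at most $B$ bits, and has regret*
$$R_n\le C\cdot30^J\,\Psi .$$

### A. Lower Bound

Define
$$\Gamma(S,L)=\min\Big\{\sqrt L,\ \ 2(SL)^{1/3},\ \ \Big(88+\frac{44\ln L}{S}\Big)^{S}\Big\}.$$
This quantity bounds the gain that an agent with $S$ states can achieve in $L$ rounds.

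**Theorem 2.** *Consider any scheme with $S$ states whose expected number of nonempty messages is at most $B$ on every instance. There is an instance with Bernoulli rewards on which*
$$R_n\ge\frac{n\sqrt{k/B}}{192\,\Gamma(S,\lceil n/B\rceil)}.$$
*In particular, $R^*\ge c\Psi$ for all values of the parameters.*

To see where the cube root comes from, place each state of the agent on the real line according to the evidence it holds. One round splits at most $S$ point masses, each by a bounded distance, and then merges masses. As in the overhang problem, $\ell$ such splits can spread the mass only to distance $O(\ell^{1/3})$. The proof is in Apps. C and D.

### B. The Optimal Trade-off

Combining the two bounds gives the characterization stated in the introduction. The remaining proofs are in App. E.

**Theorem 3.** *Suppose that $C_0k\ln^2n\le B\le n$, where $k,B,S$ may depend on $n$.*

1. *$R^*=O(\sqrt{kn})$ if and only if $BS^2=\Omega(n)$.*
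2. *If $S\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $R^*=\Theta_\varepsilon(\Psi)$.*
3. *If $S/\log n\to\infty$, then $R^*=n^{o(1)}\Psi$.*
4. *If $S/\log n\to0$, then $R^*=n^{1+o(1)}\sqrt{k/B}$.*

### C. Application to Unbounded Rewards and the Coin Problem

The trade-off carries over to the reward model of [1], up to logarithmic factors and a start-up cost.

**Corollary 1.** *Suppose that the rewards are $\sigma^2$-subgaussian with means in $[-\lambda,\lambda]$, where $\lambda\ge\sigma$ are known. The lower bound of Theorem 2 holds after multiplication by $\sigma$. Conversely, let $b=k\ln(n)\ln(2\lambda/\sigma)$. With $S$ states and budget $B+O(b)$, one can achieve regret $O(\sigma\sqrt{\ln n}\,R^*+\lambda b)$.*

In the coin problem, a read-once branching program of width $w$ reads $n$ independent signs whose common mean is $\beta$ or $-\beta$. In each case, it must identify the mean with probability at least $2/3$.

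**Corollary 2.** *For $0<\beta\le1/2$, every such program satisfies*
$$wn\ge(24\beta)^{-3}\qquad\text{and}\qquad n\ge(12\beta)^{-2}.$$
*Conversely, fix $\varepsilon>0$. If $w\ge\beta^{-\varepsilon}$ and $\beta$ is small enough, then $n=O_\varepsilon(\max\{\beta^{-2},\beta^{-3}/w\})$ signs suffice.*

Thus, for $\beta=n^{-\kappa}$ with $1/3<\kappa<1/2$, the optimal memory is $(3\kappa-1)\log n\pm O_\kappa(1)$ bits. This sharpens the $\Theta(\log n)$ characterization of [14].

## VI. Conclusion and Future Work

We have characterized how memory at the agent substitutes for communication in MAB problems. For order-optimal regret, each stored bit is worth a factor of four in communication. When communication is scarce, the regret exponent changes at $\log\log n$ bits of memory.

Three questions remain open. (1) What is the regret exponent inside the critical window $s=\log\log n+O(1)$? (2) Can the factor $n^{o(1)}$ in part 3 of Theorem 3 be made polylogarithmic? (3) What changes if the learner can alternate among many agents, each of which keeps its own memory?

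## References

[1] O. A. Hanna, L. F. Yang, and C. Fragouli, "Solving multi-arm bandit using a few bits of communication," arXiv:2111.06067, 2021.

[2] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[3] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[4] D. Vial, S. Shakkottai, and R. Srikant, "One-bit feedback is sufficient for upper confidence bound policies," arXiv preprint, 2020.

[5] O. A. Hanna, L. F. Yang, and C. Fragouli, "Learning in distributed contextual linear bandits without sharing the context," arXiv:2206.04180, 2022.

[6] K. Luong, D. T. Son, H. Ta, H. T. Tran, and T. Q. Dam, "Nearly optimal fixed-confidence best-arm identification with 1-bit feedback," arXiv:2610.02771, 2026.

[7] S. Salgia and Q. Zhao, "Distributed linear bandits under communication constraints," arXiv:2211.02212, 2022.

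[8] I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett, "Batched stochastic linear bandits with 1-bit communication constraints," arXiv:2605.30976, 2026.

[9] D. Liau, Z. Song, E. Price, and G. Yang, "Stochastic multi-armed bandits in constant space," *AISTATS*, 2018.

[10] R. Huang, Z. Lyu, X. Zhu, and Z. Huang, "Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits," arXiv:2603.13742, 2026.

[11] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," *FOCS*, 2010.

[12] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," *CCC*, 2013.

[13] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," *FOCS*, 2020.

[14] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," *FOCS*, 2021.

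[15] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, "Maximum overhang," *American Mathematical Monthly*, vol. 116, 2009.

[16] R. V. Chacon and J. B. Walsh, "One-dimensional potential embedding," *Séminaire de Probabilités X*, 1976.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Let $N=K^2$ and $\omega=\pi/(4K)$. Reduction modulo $8K$ does not change $e^{i\omega W}$. Hence
$$h_K(\beta)=\operatorname{Im}(\cos\omega+i\beta\sin\omega)^N .$$
It follows that $h_K(0)=0$, and that
$$a_K=N\sin\omega\cos^{N-1}\omega,\qquad \frac{h_K'(\beta)}{a_K}=\operatorname{Re}(1+i\beta\tan\omega)^{N-1}.$$
Concavity of the sine gives $\sin\omega\ge1/(\sqrt2K)$. Also, $\cos^{N-1}\omega\ge1-N\omega^2/2>2/3$. Therefore $a_K\ge K/3$.

Convexity of the tangent gives $\tan\omega\le1/K$. If $a_K|\beta|\le1/3$, then $K|\beta|\le1$, and the binomial expansion yields
$$\Big|\frac{h_K'(\beta)}{a_K}-1\Big|\le\cosh(K|\beta|)-1\le0.55K^2\beta^2\le5(a_K\beta)^2.\qquad\blacksquare$$

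**Proof of Proposition 1.**

*The output law.* At the start of sweep $u$ at level $j\ge1$, the counter has the parity of $u-1$, so it matches one slot of that sweep. The update changes its parity, so it matches no later slot of the sweep. Each sweep thus calls $\mathrm{Run}(j-1)$ exactly once, on fresh rewards. The $K_j^2$ returned signs are therefore i.i.d., and
$$H_G(\beta)=h_{K_d}\circ\dots\circ h_{K_0}(\gamma\beta).$$

*States and rounds.* Between two rounds, the agent stores one level index and the counter of that level. Each higher level is then in the middle of a call, so its erased counter equals the label of its current slot. Calls and returns are absorbed into the rules of the adjacent rounds. The amplifier therefore uses $8\sum_{j=0}^dK_j$ states and $K_0^2\prod_{j=1}^d(4K_j^3)$ rounds.

If $d=0$, it uses at most $S/2$ states and $\lceil3G\rceil^2\le121G^2$ rounds. Also $a_{K_0}\ge G$, so $\gamma\le1$.

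If $d=J$, let $D=3G/K_0$. Here $K_0=\lfloor S/16\rfloor\ge\max\{6,S/32\}$ and $K_0<3G$. Thus $1<D\le G$, and $6\le K_1\le6D^{1/J}$. The number of states is at most $S/2+48JG^{1/J}\le S$. The number of rounds is at most
$$864^JK_0^2D^3=864^J\cdot\frac{27G^3}{K_0}\le C_J\frac{G^3}S .$$
For $j\ge1$ we have $a_{K_j}\ge K_j/3\ge\max\{2,D^{1/J}\}$. Hence $\prod_ja_{K_j}\ge K_0D/3=G$, and again $\gamma\le1$.

*The slope.* Let $|\beta|\le1/(8G)$, and define $\beta_0=\gamma\beta$ and $\beta_{j+1}=h_{K_j}(\beta_j)$. We show by induction on $j\le d+1$ that, throughout this interval,
$$\frac{d\beta_j}{d\beta}\in\Big[\frac34,\frac54\Big]\cdot\gamma\prod_{l<j}a_{K_l}.\tag{3}$$
This is clear for $j=0$. Suppose that (3) holds up to some $j\le d$. Each $\beta_l$ vanishes at $\beta=0$, and $a_{K_1},\dots,a_{K_d}\ge2$. So for $l\le j$,
$$a_{K_l}|\beta_l|\le\tfrac54\,G|\beta|\,2^{l-d}\le\tfrac5{32}\,2^{l-d}.$$
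By Lemma 1, $h_{K_l}'(\beta_l)=a_{K_l}(1+e_l)$, where $\sum_{l\le j}|e_l|\le5(\frac5{32})^2\cdot\frac43<\frac16$. Thus $\prod_{l\le j}(1+e_l)\in[\frac56,e^{1/6}]\subset[\frac34,\frac54]$, and the chain rule gives (3) for $j+1$. The case $j=d+1$ is the claim. $\blacksquare$

## Appendix B: Proof of Theorem 1

Let $L=n/B$. If $G<1$, then $L<C_J$, and (2) proves the theorem because $\sqrt{C_J}\le30^{J+1}$.

Now let $G\ge1$. Since $G\le L$, Proposition 1 applies to every gain $G_j$. By the choice of $G$, a run with gain $G_j$ takes at most $L(G_j/G)^2$ rounds. Stopping at round $n$ can only reduce the regret and the communication, so we analyze step 2 as if it runs to completion.

*Communication.* Step 2 sends at most $kN_1p=O(k\ln^2n)$ bits. This is at most $\lfloor B/2\rfloor$ if $C_0$ is large enough. Step 3 sends at most $\lceil B/2\rceil$ bits.

*Locating the best mean.* Take the constant in $N_1$ large enough. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ every average in step 2 is within $1/100$ of its conditional mean. The complementary event contributes at most $1$ to the regret.

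On the good event, we claim that at the start of phase $j$ a best arm is active and all active means are within $w_j$ of $\hat\mu$. This holds for $j=0$, since $w_0\ge1/2$. If it holds for $j$, Proposition 1 gives
$$|\nu_i-\mu_i|\le\frac{1/100}{3G_j/4}\le\frac{w_j}8$$
for each active arm. A best arm therefore survives. Every surviving mean is within $3w_j/8\le w_{j+1}$ of the new center, which proves the claim for $j+1$.

Active arms in phase $j$ have gaps at most $2w_j$. The regret of step 2 is thus at most
$$\sum_{j<p}kN_1\,L\frac{G_j^2}{G^2}\cdot\frac1{4G_j}\le\frac{kN_1L}{4G}=O\Big(\frac{L\sqrt{kB}}G\Big),$$
where the last step uses $B\ge C_0k\ln^2n$.

*Running MOSS.* In step 3, all active means are within $1/(8G)$ of the common center. MOSS therefore faces Bernoulli arms with means $(1+H_G(\mu_i-\hat\mu))/2$. By Proposition 1, these have the same order as the $\mu_i$, and arm $i$ has gap at least $3G\Delta_i/8$. Each request lasts at most $3L$ rounds. The expected regret of step 3 is thus at most
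$$3L\cdot\frac8{3G}\cdot49\sqrt{kB}.$$

Finally,
$$\frac{L\sqrt{kB}}G=\sqrt{kn}\,\frac{\sqrt L}G\le\sqrt{C_J}\,\sqrt{kn}\,\max\{1,(L/S^2)^{1/6}\}\le30^{J+1}\Psi.\qquad\blacksquare$$

## Appendix C: The Information Gathered Between Two Messages

A *segment* of length $L$ and width $S$ is a Markov chain
$$Y_t=\phi_t(Y_{t-1},x_t,U_t),\qquad t=1,\dots,L,$$
on a countable set, with $Y_0$ fixed. The signs $x_t$ and the auxiliary variables $U_t$ are all independent. At each time $t<L$, at most $S$ values of $Y_t$ are *live*. Once the chain reaches any other value, it stops there for good.

Let $\xi_t=\xi_t(Y_{t-1},x_t)$ satisfy $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid Y_{t-1}]=0$, and let $\xi_t=0$ if $Y_{t-1}$ is not live. Define
$$X_t=\mathbb E[\xi_1+\dots+\xi_t\mid Y_t].$$
Then $\mathbb EX_t=0$. By the Markov property, these variables are also determined by the recursion
$$X_0=0,\qquad X_t=\mathbb E[X_{t-1}+\xi_t\mid Y_t].\tag{4}$$

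**Lemma 2.** $\|X_L\|_2\le\min\{\sqrt L,\ 2(SL)^{1/3}\}$.

**Proof.** The first bound follows from Jensen's inequality and the orthogonality of the $\xi_t$. For the second, we adapt the argument of [15], using potential functions as in [16].

*Step 1: domination by chords.* The potential of a bounded random variable $X$ is the convex function $u_X(a)=\mathbb E|X-a|$. If $\mathbb EX=0$, then
$$\mathbb EX^2=\int_{\mathbb R}(u_X(a)-|a|)\,da.\tag{5}$$

By (4), we can pass from $X_{t-1}$ to $X_t$ by at most $S$ *splits* and one conditional expectation. A split adds $\xi_t\mathbf 1\{Y_{t-1}=y\}$ for one live value $y$. On this event, it replaces a constant $z$ by a variable with mean $z$ and values in $I=[z-1,z+1]$. A split therefore leaves the potential unchanged outside the interior of $I$. A conditional expectation does not increase the potential anywhere.

Let $I_1,\dots,I_\ell$ be the intervals of all the splits, in order, so that $\ell\le SL$. Set $V_0(a)=|a|$. Obtain $V_j$ from $V_{j-1}$ by replacing the graph over $I_j$ with its chord. Each $V_j$ is convex and piecewise linear, and equals $|a|$ for large $|a|$.

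After $j$ splits, the potential of our variable is at most $V_j$. Outside the interior of $I_j$ this follows by induction. Inside, it follows because a convex function lies below its chord. By (5),
$$\mathbb EX_L^2\le M_\ell,\qquad\text{where }M_j=\int(V_j(a)-|a|)\,da .$$

*Step 2: the effect of one chord.* Define the spread $Q_j=\int(1-V_j'(a)^2)\,da$. Then $M_0=Q_0=0$. The $j$-th chord replaces $V_{j-1}'$ on $I_j$ by its average $\bar v$ over $I_j$. Hence
$$Q_j-Q_{j-1}=\int_{I_j}(V_{j-1}'-\bar v)^2 .$$
The difference $V_j-V_{j-1}$ vanishes at both ends of $I_j$, so it is at most $\frac12\int_{I_j}|V_{j-1}'-\bar v|$. Since $I_j$ has length $2$,
$$M_j-M_{j-1}\le\int_{I_j}|V_{j-1}'-\bar v|\le\sqrt{2(Q_j-Q_{j-1})}.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives $M_\ell^2\le2\ell Q_\ell$.

*Step 3: the spread is small.* The function $V_\ell$ is the potential of a centered variable $X'$ with distribution function $(1+V_\ell')/2$. Thus $V_\ell(0)=\mathbb E|X'|\le\sqrt{M_\ell}$, by (5). Since $|V_\ell'|\le1$,
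$$Q_\ell\le2\int\big(1-V_\ell'(a)\operatorname{sgn}a\big)\,da=4V_\ell(0)\le4\sqrt{M_\ell}.$$
Together with Step 2, this gives $M_\ell^{3/2}\le8\ell$. Therefore $\|X_L\|_2\le2\ell^{1/3}$. $\blacksquare$

**Lemma 3.** *If the signs $x_t$ are uniform, then $\|X_L\|_2\le(16q)^SL^{1/q}$ for every real $q\ge2$. Consequently, $\|X_L\|_2\le\Gamma(S,L)$.*

**Proof.** We first prove a weighted inequality for deterministic programs.

A *program of width $w$* has one live state in layer $0$, at most $w$ live states in each later layer, and none in its last layer. Each live state $y$ of layer $t-1$ has two successors, $y^+$ and $y^-$, selected by $x_t$. A successor is either a live state of layer $t$ or a sink. There may be any number of sinks, and each carries a real value.

Let $f(x)$ be the value of the sink reached on input $x$. Let $v(y)$ be the expected sink value when starting from $y$ with uniform inputs. Put
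$$\delta_t=\sum_{y\text{ live in layer }t-1}\mathbb P(\text{reach }y)\,\frac{|v(y^+)-v(y^-)|}2,$$
and note that $\mathbb E[fx_t]\le\delta_t$. We claim that, for programs of any length and all weights $\alpha_t\ge0$,
$$\sum_t\alpha_t\delta_t\le(16q)^w\,\|\alpha\|_q\,\|f\|_2,\qquad\text{where }\|\alpha\|_q=\Big(\sum_t\alpha_t^q\Big)^{1/q}.\tag{6}$$
We use induction on $w$. If $w=0$, only $\delta_1$ can be nonzero, and $\delta_1\le\mathbb E|f|$. Now let $w\ge1$.

*Step 1: only narrowing steps matter.* Exchange the two successors of a state wherever necessary, so that $v(y^+)\ge v(y^-)$ for all $y$. This changes neither the $\delta_t$ nor the law of $f$. Afterwards, $\delta_t=\mathbb E[fx_t]$.

Call step $t$ *narrowing* if, for some sign $e_t$, the $e_t$-successors of layer $t-1$ include at most $w-1$ live states. If step $t$ is not narrowing, then $y\mapsto y^+$ and $y\mapsto y^-$ are bijections onto the same $w$ live states. The nonnegative numbers $v(y^+)-v(y^-)$ then sum to zero, so $\delta_t=0$.

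*Step 2: a random restriction.* Declare each narrowing step *free* with probability $1/2$, independently of everything else. Let $\mathcal R$ record the set of free steps and the inputs at all other steps. By Step 1,
$$\sum_t\alpha_t\delta_t=2\,\mathbb E\Big[f\sum_{t\text{ free}}\alpha_tx_t\Big].$$

A narrowing step $t$ is a *cut* if it is not free and $x_t=e_t$. Narrowing steps are cuts independently, each with probability $1/4$. Split the steps into blocks by ending a block at each cut and at the last step. For a block $b$, let $\alpha_b'=\sum_{t\in b,\,t\text{ free}}\alpha_t$, and draw a sign
$$x_b'=\mathrm{SQ}\Big(\frac1{\alpha_b'}\sum_{t\in b,\,t\text{ free}}\alpha_tx_t\Big).$$
If $\alpha_b'=0$, take $x_b'$ uniform. Then
$$\sum_t\alpha_t\delta_t=2\,\mathbb E\Big[f\sum_b\alpha_b'x_b'\Big].$$

Given $\mathcal R$, different blocks are independent, and each $x_b'$ is uniform. We may therefore draw the $x_b'$ first, and generate the free inputs of block $b$ from $x_b'$ and an independent auxiliary variable.

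Fix $\mathcal R$ and these auxiliary variables. Then $f$ is computed from $x'$ by a program of width $w-1$, because at most $w-1$ live states can follow a cut. Apply the induction hypothesis to this program, and average. The Cauchy–Schwarz inequality and $q\ge2$ give
$$\sum_t\alpha_t\delta_t\le2(16q)^{w-1}\,\|f\|_2\,\big(\mathbb E\|\alpha'\|_q^q\big)^{1/q}.\tag{7}$$

*Step 3: the new weights.* For a narrowing step $t$, let $N_t$ be the number of narrowing steps in its block. Hölder's inequality gives
$$\|\alpha'\|_q^q\le\sum_{t\text{ narrowing}}N_t^{q-1}\alpha_t^q .$$
Counting backward and forward to the nearest cuts shows that $N_t$ is stochastically dominated by a sum of two geometric variables with parameter $1/4$. Each of these has $L^q$ norm at most $1+q/\ln(4/3)\le4q$. Hence $\mathbb E\|\alpha'\|_q^q\le(8q)^q\|\alpha\|_q^q$. Substituting in (7) proves (6).

*Step 4: application to the segment.* With uniform signs, $\xi_t=g_t(Y_{t-1})x_t$ for functions $|g_t|\le1$ that vanish on stopped values. For fixed $U=(U_1,\dots,U_L)$, the variable $f=X_L$ is computed by a program of width $S$, and $\mathbb E[f\xi_t\mid U]\le\delta_t$ for that program. Applying (6) with all weights equal to $1$ and averaging over $U$ gives
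$$\|X_L\|_2^2=\mathbb E\Big[X_L\sum_t\xi_t\Big]\le(16q)^SL^{1/q}\,\|X_L\|_2 .$$
This proves the first claim. For the second, take $q=2+(\ln L)/S$, so that $L^{1/q}\le e^S$, and combine with Lemma 2. $\blacksquare$

## Appendix D: Proof of the Lower Bound (Theorem 2)

Let
$$L=\lceil n/B\rceil,\qquad\Gamma=\Gamma(S,L)\ge1,\qquad\Delta=\frac{\sqrt{k/B}}{24\,\Gamma}.$$
Under $P_0$, all arms are Bernoulli with mean $1/2$. Under $P_i$, arm $i$ has mean $(1+\Delta)/2$ instead. Write $x_t=2r_t-1$. In Steps 1 and 2 we condition on the learner's randomness.

*Step 1: an observer.* We introduce an observer who does not influence the scheme. Its record $O_t$ contains the messages up to time $t$. It also contains certain times, called *checkpoints*, and the agent's state at each of them. To keep the likelihood ratios bounded, we also introduce modified laws $P_i'$, under which the bias of arm $i$ is switched off once that arm is *frozen*.

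These objects are defined by induction on $t$. Time $0$ is a checkpoint, no arm is frozen at time $0$, and $\rho_0^i=1$.

- Under $P_i'$, the sign $x_t$ has conditional mean $\Delta$ if $A_t=i$ and arm $i$ was not frozen by time $t-1$. Otherwise it has conditional mean $0$.
- $\rho_t^i$ is the likelihood ratio of $(O_{t-1},m_t,Z_t)$ under $P_i'$ relative to $P_0$.
- Arm $i$ becomes frozen at the first time $t$ with $\rho_t^i>2$.
- Time $t$ is a checkpoint if $m_t$ is nonempty, if some arm becomes frozen at $t$, if $L$ divides $t$, or if $t=n$.

The state is recorded whenever an arm becomes frozen, so $O_t$ determines the set of frozen arms. The pair $\Xi_t=(O_t,Z_t)$ and the triple $(O_{t-1},m_t,Z_t)$ determine each other. Moreover, $\Xi_t$ is a function of $\Xi_{t-1}$, $x_t$ and the agent's fresh randomness. Let $\theta_t^i$ be the indicator that $A_t=i$ and that arm $i$ was not frozen by time $t-1$. Then
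$$\rho_t^i=\mathbb E_0\big[\rho_{t-1}^i(1+\Delta\theta_t^ix_t)\,\big|\,\Xi_t\big].\tag{8}$$

*Step 2: the total information about all arms.* Fix $\epsilon\in\{-1,1\}^k$, and put
$$D_t=\frac1{2\Delta}\sum_i\epsilon_i(\rho_t^i-1),\qquad\xi_t=\frac{x_t}2\sum_i\epsilon_i\theta_t^i\rho_{t-1}^i .$$
By (8),
$$D_t=\mathbb E_0[D_{t-1}+\xi_t\mid\Xi_t].\tag{9}$$
At most one $\theta_t^i$ is nonzero, and for that arm $\rho_{t-1}^i\le2$. Hence $|\xi_t|\le1$.

Let $0=\tau_0<\tau_1<\dots<\tau_N=n$ be the checkpoints. Condition on a value of $\Xi_{\tau_j}$ with $\tau_j=t<n$. Under $P_0$, the process
$$Y_u=\Xi_{\min\{t+u,\,\tau_{j+1}\}},\qquad 0\le u\le L,$$
is a segment of width $S$ with uniform signs. Indeed, before the next checkpoint the record grows only by empty messages, so only the agent's state can vary.

Every later record determines $\Xi_t$, because $t$ is a checkpoint. Equation (9) therefore remains valid under this conditioning. Thus $D_{\min\{t+u,\tau_{j+1}\}}-D_t$ satisfies recursion (4), with the increments set to zero after $\tau_{j+1}$. By Lemma 3, $D_{\tau_{j+1}}-D_{\tau_j}$ has conditional mean zero and conditional second moment at most $\Gamma^2$.

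Since $\Xi_{\tau_j}$ determines $\Xi_{\tau_0},\dots,\Xi_{\tau_{j-1}}$, these differences are orthogonal. Hence $\mathbb E_0D_n^2\le\Gamma^2\,\mathbb E_0N$.

*Step 3: averaging.* Now average over the learner's randomness and over a uniform $\epsilon$. The checkpoints do not depend on $\epsilon$, and $\mathbb E_0N\le B+k+\lceil n/L\rceil\le3B$. With $\chi_i=\mathbb E_0(\rho_n^i-1)^2$, we obtain
$$\frac1k\sum_i\chi_i\le\frac{12\Delta^2\Gamma^2B}k=\frac1{48}.\tag{10}$$

*Step 4: removing the freezing.* If arm $i$ becomes frozen at time $t$, then $\rho_t^i$ is determined by $O_t$. By (8), it remains constant afterwards. Since $\rho\le2(\rho-1)^2$ for $\rho\ge2$,
$$P_i'(\text{arm }i\text{ is ever frozen})\le\mathbb E_0\big[\rho_n^i\mathbf 1\{\rho_n^i>2\}\big]\le2\chi_i .$$
The processes under $P_i$ and $P_i'$ can be coupled to agree until arm $i$ is frozen. Also, $T_i$ is determined by the messages and the learner's randomness. Therefore
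$$\frac{\mathbb E_i[T_i]}n\le\frac{\mathbb E_0[\rho_n^iT_i]}n+2\chi_i\le\frac{\mathbb E_0[T_i]}n+\sqrt{\chi_i}+2\chi_i .$$
By (10), the average of the right side over $i$ is at most $\frac1k+\frac1{\sqrt{48}}+\frac1{24}<\frac34$. For some $i$, the regret under $P_i$ is thus at least
$$\frac\Delta2\cdot\frac n4=\frac{n\sqrt{k/B}}{192\,\Gamma}.$$

Finally, $L\le2n/B$ and the first two terms in the definition of $\Gamma$ give $R^*\ge c\Psi$. $\blacksquare$

## Appendix E: Proofs of Theorem 3 and Corollaries 1, 2

**Proof of Theorem 3.** The lower bounds in parts 1–3 follow from $R^*\ge c\Psi$.

*Part 1.* Suppose that $BS^2\ge\delta n$ for a constant $\delta>0$. If $S\ge384^2/\sqrt\delta$, then Theorem 1 applies with $J=4$, and $\Psi=O_\delta(\sqrt{kn})$. Otherwise $n/B=O_\delta(1)$, and (2) suffices.

*Part 2.* For large $n$, Theorem 1 applies with $J=\lceil2/\varepsilon\rceil$. For bounded $n$, use $R^*\le n$.

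*Part 3.* Let $u=S/\ln n\to\infty$ and $J=\lceil2\ln n/\ln u\rceil$. Then $n^{1/J}\le\sqrt u$, and $96J\sqrt u\le S$ for large $n$. So Theorem 1 applies, and $30^J=n^{o(1)}$.

*Part 4.* The upper bound is (2). For the lower bound, let $y=S/\ln n\to0$. Then
$$\ln\Gamma(S,\lceil n/B\rceil)\le y\ln(88+44/y)\,\ln n=o(\ln n),$$
and Theorem 2 completes the proof. $\blacksquare$

**Proof of Corollary 1.** For the lower bound, rescale the Bernoulli rewards to $\{-\sigma,\sigma\}$. They are $\sigma^2$-subgaussian by Hoeffding's lemma.

For the upper bound, note that a reward exceeds its mean by $2\sigma$ or more with probability at most $e^{-2}$, and likewise in the other direction. Ask $O(\ln n)$ times whether a fresh reward of arm $i$ exceeds a threshold $y$. If $|y-\mu_i|\ge2\sigma$, the majority answer gives the correct side of $\mu_i$, except with probability $n^{-3}$. Bisection with these tests keeps $\mu_i$ within $2\sigma$ of the current interval. It thus estimates all means to within $3\sigma$, using $O(b)$ rounds, $O(b)$ bits and no memory. This stage and its failure event contribute $O(\lambda b)$ to the regret.

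Let $\hat\mu$ be the largest estimate. Replace each arm whose estimate is below $\hat\mu-6\sigma$ by a copy of the arm with estimate $\hat\mu$. A best arm remains, and all remaining means are within $9\sigma$ of $\hat\mu$. Clip the rewards to $\hat\mu\pm C\sigma\sqrt{\ln n}$. For large enough $C$, this changes each mean by at most $\sigma/n$. Now rescale to $[0,1]$, and run a scheme with regret at most $2R^*$. $\blacksquare$

**Proof of Corollary 2.** Let $F(y)$ be the acceptance probability when the signs have mean $y$, where $|y|\le1/2$. The program is a segment of length $n$ and width $w$. The increments $\xi_t=x_t/(2(1+yx_t))$ are centered and bounded by $1$. Differentiating the likelihood and applying Lemma 2 gives
$$|F'(y)|=2\,\big|\mathbb E[X_n\mathbf 1\{\text{accept}\}]\big|\le\min\{2\sqrt n,\ 4(wn)^{1/3}\}.$$
Since $|F(\beta)-F(-\beta)|\ge1/3$, both lower bounds follow.

For the upper bound, treat $(1+x_t)/2$ as a reward. Run the amplifier with
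$$\hat\mu=1/2,\qquad G=1/(4\beta),\qquad J=\lceil2/\varepsilon\rceil,\qquad S=\lfloor w/C\rfloor .$$
Proposition 1 applies when $\beta$ is small enough. The mean of the output has the correct sign and magnitude at least $3/32$. The majority of a constant number of runs therefore errs with probability at most $1/6$ under each hypothesis. It can be computed in width $w$ if $C$ is large enough.

Finally, fix the internal randomness so that the two error probabilities sum to at most $1/3$. This gives a deterministic program of the stated length. $\blacksquare$
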